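\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newcommand{\independent}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Closed-Form Solutions for Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be private data and $Y$ useful data, both seen by a curator, and let $G_0(X,Y)$ be the largest value of $I(Y;U)$ over releases $U$ that are independent of $X$. Rassouli and G\"und\"uz determined $G_0(X,Y)$, and proved that a greedy algorithm attains it, when $X$ is binary and when $(|\mathcal{X}|,|\mathcal{Y}|)=(3,2)$. Here both cases are derived from one telescoping sum, using only the concavity of $-t\log t$. The sum applies directly to an arbitrary release, so the proof needs no reduction to releases with $H(Y|X,U)=0$, no linear program, and no integral representation. The same argument shows that the algorithm is optimal for binary $Y$ and any finite $\mathcal{X}$.
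\end{abstract}

\section{Introduction}
Suppose that Alice holds two dependent random variables $X$ and $Y$ on finite alphabets. She would like Bob to learn as much as possible about $Y$ and nothing at all about $X$. In the \textit{full data observation} model, she may use both variables to generate the release $U$, and the best utility available to her is
\begin{equation}\label{G0}
G_0(X,Y)\triangleq\max_{p_{U|XY}:\ X\independent U}I(Y;U)=H(Y)-\min_{p_{U|XY}:\ X\independent U}H(Y|U).
\end{equation}
The main result of Rassouli and G\"und\"uz on this problem, \cite[Theorem 3]{RG}, evaluates (\ref{G0}) when $|\mathcal{X}|=2$ and when $(|\mathcal{X}|,|\mathcal{Y}|)=(3,2)$, and shows that their Algorithm 1 is optimal in both cases. This paper gives a simpler proof of the whole statement, which appears below as Theorem \ref{main}.

In \cite{RG}, a perturbation argument first shows that an optimal $U$ is a \textit{functional representation}, i.e., $H(Y|X,U)=0$ (see also \cite[Lemma 5]{Shkel}). Binary $X$ is then handled by matching two general bounds. The $(3,2)$ case is handled separately, by a simplex tableau in eight variables and an inequality among three binary entropies. Other routes to the formulas also pass through functional representations. In \cite[Lemma 3]{Coban}, the optimum over such representations is found for binary $X$ and related to maximal coupling. In \cite[Proposition 1]{LiElGamal}, a stochastic dominance argument gives a lower bound on their $H(Y|U)$ that is tight for binary $Y$, and in \cite{Zamani} this bound is applied to (\ref{G0}). The closest work is \cite{Flamich}. Its Theorem 4 gives a simpler proof of that bound, valid on general alphabets, from an integral representation and a rearrangement identity. Its Proposition 6 characterizes when the bound is attained on finite alphabets, in terms of maps whose preimages are initial segments of suitable orderings.

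The contributions of this paper are the following.
\begin{itemize}
\item The optimality of mixtures of such maps is proved by one telescoping sum (Lemma \ref{key}). The criterion itself is essentially the sufficiency part of \cite[Proposition 6]{Flamich}, and telescoping along a chain is the classical greedy argument for submodular functions \cite{Edmonds,Lovasz}. The simplification comes from running that argument on the probabilities $p(y|x,u)\in[0,1]$. This removes both the reduction to functional representations and the analysis that follows it in the earlier proofs.
\item Both cases of Theorem \ref{main} are obtained from the lemma by listing at most four subsets of $\mathcal{X}$. No result from the cited papers is used.
\item Algorithm 1 of \cite{RG} is shown to be optimal whenever $Y$ is binary (Proposition \ref{binY}).
\end{itemize}
The two general bounds \cite[Theorems 1 and 2]{RG} are no longer needed for the closed forms. For completeness, they are given short proofs as well (Proposition \ref{bounds}).

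\textbf{Notations.} Logarithms have base 2, and $[n]\triangleq\{1,\ldots,n\}$. We write $\phi(t)\triangleq-t\log t$ with $\phi(0)=0$, $H_b(t)\triangleq\phi(t)+\phi(1-t)$, and $(t)^+\triangleq\max\{t,0\}$. Symbols of probability zero are discarded. Releases are written as discrete variables; for a general release, averages over $u$ become expectations. Finally,
\begin{equation*}
\tau\triangleq\sum_y\min_xp(y|x).
\end{equation*}

\section{Preliminaries}
A release $U$ is called \textit{private} if $X\independent U$. For such a release,
\begin{equation}\label{indep}
p(y|u)=\sum_xp(x)\,p(y|x,u),\qquad p(y|x)=\sum_up(u)\,p(y|x,u).
\end{equation}
Since $\phi$ is concave, for $0\leq t\leq s\leq s+d\leq1$ and $b\in[0,1]$ we have
\begin{equation}\label{chord}
\phi(t+bd)-\phi(t)\ \geq\ \phi(s+bd)-\phi(s)\ \geq\ b\,\big(\phi(s+d)-\phi(s)\big).
\end{equation}
The first inequality says that the increments of a concave function decrease, and the second that its graph lies above its chords.

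\begin{definition}
A private release $V$ is \textbf{nested} if $Y=f_V(X)$ for some maps $f_v:\mathcal{X}\to\mathcal{Y}$ such that, for each $y$, the sets $f_v^{-1}(y)$, $v\in\mathcal{V}$, form a chain under inclusion.
\end{definition}

\section{Full data observation model}
The next lemma supplies the converse in both cases of the theorem.

\begin{lemma}\label{key}
If $V$ is nested, then $H(Y|U)\geq H(Y|V)$ for every private release $U$.
\end{lemma}
\begin{proof}
Fix $y$. Since the sets $f_v^{-1}(y)$ form a chain, we can number the elements of $\mathcal{X}$ as $1,\ldots,n$ so that each of these sets is an initial segment. For a realization $u$ of $U$, put
\begin{equation*}
b_k\triangleq p(y|X=k,u),\qquad t_k\triangleq\sum_{j\leq k}b_j\,p_X(j),\qquad s_k\triangleq\sum_{j\leq k}p_X(j).
\end{equation*}
As $t_{k-1}\leq s_{k-1}$, inequality (\ref{chord}) gives
\begin{equation}\label{step}
\phi(t_k)-\phi(t_{k-1})\geq b_k\big(\phi(s_k)-\phi(s_{k-1})\big),\quad k\in[n].
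\end{equation}
Sum over $k$ and average over $u$. By (\ref{indep}), $t_n=p(y|u)$ and the average of $b_k$ is $p(y|X=k)$, so
\begin{equation}\label{conv}
\sum_up(u)\,\phi\big(p(y|u)\big)\geq\sum_{k=1}^np(y|X=k)\big(\phi(s_k)-\phi(s_{k-1})\big).
\end{equation}
The right side does not depend on $U$. For $U=V$, the sequence $(b_k)$ has the form $1,\ldots,1,0,\ldots,0$, and (\ref{step}) is an equality: if $b_k=1$, then $(t_{k-1},t_k)=(s_{k-1},s_k)$, and if $b_k=0$, both sides vanish. Hence $V$ minimizes the left side of (\ref{conv}) for every $y$. These left sides add up to $H(Y|U)$.
\end{proof}

We now restate Algorithm 1 of \cite{RG} in terms of maps, and check that it is well defined. It works on a table $a(x,y)$, initially equal to $p(y|x)$. To \textit{extract} a map $f:\mathcal{X}\to\mathcal{Y}$ with $a(x,f(x))>0$ for all $x$ means to record $f$ with the weight $q\triangleq\min_xa(x,f(x))$, and to subtract $q$ from each entry $a(x,f(x))$.

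\medskip
\noindent\textbf{Algorithm 1} (\cite{RG}).
\begin{itemize}
\item \textit{Phase 1.} For each $y$ with $\min_xp(y|x)>0$, extract the constant map $f\equiv y$.
\item \textit{Phase 2.} While $a\neq0$, let $y^*$ be the column of a smallest positive entry. Extract the map that sends $x$ to $y^*$ if $a(x,y^*)>0$, and otherwise to the column of a smallest positive entry of row $x$. Ties are broken arbitrarily.
\end{itemize}
\medskip

All rows of the table keep a common sum, so every row has a positive entry as long as $a\neq0$. Each extraction creates a new zero. The algorithm therefore stops, and its maps $f_v$ and weights $q_v$ satisfy
\begin{equation}\label{mix}
\sum_vq_v\mathds{1}_{\{f_v(x)=y\}}=p(y|x).
\end{equation}
Its output is the mapping $p(v|x,y)\triangleq q_v\mathds{1}_{\{f_v(x)=y\}}/p(y|x)$ on the support of $(X,Y)$. Under this mapping, $p(x,y,v)=p(x)q_v\mathds{1}_{\{f_v(x)=y\}}$. Thus $V$ is private, $Y=f_V(X)$, and
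\begin{equation}\label{cost}
H(Y|V)=\sum_vq_vH(f_v(X)).
\end{equation}
The maps of Phase 1 have total weight $\tau$, contribute nothing to (\ref{cost}), and have only $\emptyset$ and $\mathcal{X}$ as preimages. They also reduce the minimum of every column to zero. Consequently,
\begin{equation}\label{avoid}
\text{if $x$ minimizes $p(y|\cdot)$, then no map of Phase 2 sends $x$ to $y$.}
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{RG}}]\label{main}
Algorithm 1 attains $G_0(X,Y)$ in each of the following cases.
\begin{enumerate}
\item[(i)] If $|\mathcal{X}|=2$, then
\begin{equation}\label{f1}
G_0(X,Y)=H(Y)-(1-\tau)H(X).
\end{equation}
\item[(ii)] If $\mathcal{X}=\{x_1,x_2,x_3\}$ and $\mathcal{Y}=\{y_1,y_2\}$, labeled so that $x_i$ minimizes $p(y_i|\cdot)$ for $i=1,2$,\footnote{Such a labeling exists because $p(y_2|\cdot)=1-p(y_1|\cdot)$.} then
\begin{equation}\label{f2}
G_0(X,Y)=H(Y)-\sum_{i=1}^2\big(p(y_i|x_3)-p(y_i|x_i)\big)H_b\big(p(x_i)\big).
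\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{key}, it suffices to check that the output $V$ is nested and to evaluate (\ref{cost}).

(i) Given $y$, let $x$ minimize $p(y|\cdot)$. By (\ref{avoid}), every preimage of $y$ belongs to the chain
\begin{equation*}
\emptyset\subset\mathcal{X}\backslash\{x\}\subset\mathcal{X}.
\end{equation*}
Again by (\ref{avoid}), the maps of Phase 2 are not constant, hence one-to-one. Their total weight is $1-\tau$, so $H(Y|V)=(1-\tau)H(X)$.

(ii) By (\ref{avoid}), every map of Phase 2 sends $x_1$ to $y_2$ and $x_2$ to $y_1$. Every preimage of $y_1$ thus belongs to the chain
\begin{equation*}
\emptyset\subset\{x_2\}\subset\{x_2,x_3\}\subset\mathcal{X},
\end{equation*}
and the preimages of $y_2$ are the complements. A map of Phase 2 that sends $x_3$ to $y_i$ separates $x_i$ from the other two symbols, so it has $H(f(X))=H_b(p(x_i))$. The total weight of such maps is the entry $a(x_3,y_i)$ left by Phase 1, namely $p(y_i|x_3)-p(y_i|x_i)$.
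\end{proof}

This completes the proof of the main result. The rest of the section gives an illustration and some by-products.

\begin{example}
Let $p(y_1|x)$ equal $0.2$, $0.7$, $0.4$ at $x_1$, $x_2$, $x_3$. The extracted maps have $f^{-1}(y_1)=\emptyset$, $\{x_2\}$, $\{x_2,x_3\}$, $\mathcal{X}$, with respective weights $0.3$, $0.3$, $0.2$, $0.2$. Hence $G_0(X,Y)=H(Y)-0.2H_b(p(x_1))-0.3H_b(p(x_2))$.
\end{example}

\begin{remark}(\textbf{Freedom in Phase 2})
The proof of Theorem \ref{main} never uses the selection rule of Phase 2, so any sequence of extractions after Phase 1 is optimal in these two cases. The extractions do not involve $p_X$, which recovers the $p_X$-invariance of the optimal mapping observed in \cite{RG}.
\end{remark}

\begin{remark}(\textbf{The bound of Li and El Gamal})
The derivation of (\ref{conv}) is valid for any numbering of $\mathcal{X}$, whether or not a nested release exists. For each $y$, number $\mathcal{X}$ by decreasing $p(y|x)$ and sum by parts. This gives
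\begin{equation*}
H(Y|U)\geq\sum_y\int_0^1\phi\big(\textnormal{Pr}\{p(y|X)\geq t\}\big)\,dt
\end{equation*}
for every private $U$, which is the bound of \cite[Proposition 1]{LiElGamal} on finite alphabets. The more general alphabets of \cite{LiElGamal,Flamich} are not treated here.
\end{remark}

When the selection rule is taken into account, case (ii) extends to all $|\mathcal{X}|$. The value below is known from \cite{LiElGamal,Zamani}; the addition is that Algorithm 1 attains it.

\begin{proposition}\label{binY}
Let $\mathcal{Y}=\{y_1,y_2\}$ and $\mathcal{X}=[n]$, numbered so that $\alpha_k\triangleq p(y_1|X=k)$ is non-increasing. Then Algorithm 1 is optimal, and
\begin{equation*}
G_0(X,Y)=H(Y)-\sum_{k=1}^{n-1}(\alpha_k-\alpha_{k+1})H_b\big(\textnormal{Pr}\{X\leq k\}\big).
\end{equation*}
\end{proposition}
\begin{proof}
Initially, column $y_1$ of the table is non-increasing and column $y_2$ is non-decreasing. Each extraction, in either phase, has a column $y^*$ with $f^{-1}(y^*)=\{x:a(x,y^*)>0\}$, and replaces this column by $(a(\cdot,y^*)-q)^+$. The other column is the common row sum minus this one, so both monotonicities persist. It follows that every $f_v^{-1}(y_1)$ is an initial segment, and $V$ is nested. By (\ref{mix}), for $1\leq k<n$ the maps with $f_v^{-1}(y_1)=[k]$ have total weight $\alpha_k-\alpha_{k+1}$. Lemma \ref{key} and (\ref{cost}) finish the proof.
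\end{proof}

\begin{proposition}[{\cite[Theorems 1 and 2]{RG}}]\label{bounds}
For arbitrary finite alphabets, with $m\triangleq\min_xp(x)$,
\begin{equation*}
\big(H(Y)-(1-\tau)\min\{H(X),\log|\mathcal{Y}|\}\big)^+\leq G_0(X,Y)\leq H(Y)-(1-\tau)H_b(m).
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Conclusions}
A private release whose preimages form chains is optimal, because it minimizes the contribution of each symbol $y$ to $H(Y|U)$ separately. One telescoping sum proves this. The algorithm of Rassouli and G\"und\"uz produces such a release whenever $X$ or $Y$ is binary, and their closed forms are read off from its weights.

\appendices
\section{}\label{app}
The lower bound follows from (\ref{cost}) and $G_0(X,Y)\geq0$, since the maps of Phase 2 have total weight $1-\tau$ and satisfy $H(f_v(X))\leq\min\{H(X),\log|\mathcal{Y}|\}$.

For the upper bound, let $x_y$ minimize $p(y|\cdot)$. We claim that every channel $K$ from $\mathcal{X}$ to $\mathcal{Y}$ satisfies
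\begin{equation}\label{affine}
\sum_y\phi\Big(\sum_xp(x)K(y|x)\Big)\geq\Big(1-\sum_yK(y|x_y)\Big)H_b(m).
\end{equation}
The left side is concave in $K$ and the right side is affine. Every channel is a mixture of maps, as in (\ref{mix}), so it suffices to check (\ref{affine}) when $K$ is a map $f$. If $f$ is constant, both sides vanish. Otherwise, any value $y$ of $f$ has $r\triangleq\textnormal{Pr}\{f(X)=y\}\in[m,1-m]$. Then $H(f(X))\geq H_b(r)\geq H_b(m)$, which proves the claim.

Now let $U$ be private, apply (\ref{affine}) to $K(y|x)=p(y|x,u)$, and average over $u$. By (\ref{indep}), the result is $H(Y|U)\geq(1-\tau)H_b(m)$.

\end{document}
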